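# A Short Convergence Proof for Decentralized ADMM with Time-varying Penalty Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The privacy-preserving optimization scheme of Zhang, Ahmad and Wang rests on the theorem that a decentralized ADMM with time-varying penalty matrices converges to an optimal solution at rate $O(1/t)$. We give a short, self-contained proof of this theorem. Comparing two function values and expanding one square yields a single inequality, from which both the convergence of the states and the rate follow. The argument uses no gradients, variational inequalities or monotone operators, and no estimate on successive differences of the iterates. It needs slightly weaker hypotheses than the original theorem and removes an unspecified constant from the rate bound.

## I. Introduction

Many tasks in distributed estimation, learning and coordination ask a network of $N$ agents to solve

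$$
\min_{y\in\mathbb R^D}\ \sum_{i=1}^N f_i(y),\tag{1}
$$

where only agent $i$ knows the convex function $f_i$. The alternating direction method of multipliers (ADMM), for instance in its proximal Jacobian form [2], solves (1) by having neighbors share their states. Zhang, Ahmad and Wang [1] avoid this disclosure by encrypting the messages and letting the two ends of each link contribute secret, time-varying factors to its penalty. Their main result [1, Theorems 1 and 2] is that the resulting ADMM still converges, at rate $O(1/t)$. The proof goes through a variational inequality, four lemmas and two auxiliary theorems.

One way to shorten the analysis is to view the method as a primal-dual iteration of Chambolle–Pock type [3] and hence, following He and Yuan [4], as a proximal point method. Variable-metric versions of that method are analyzed by Combettes and Vũ [5], Davis [6], and Lorenz, Marquardt and Naldi [7]. For a fixed metric, Lu and Yang [8] give a short proof of the rate. This is the simplest existing route to the theorem that we know. However, it works in the joint space of states and multipliers with a changing metric, and it identifies the limit through the optimality conditions.

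Another approach works with function values. Sabach and Teboulle [9] derive rates from one-step inequalities for the augmented Lagrangian with a scalar penalty. Malitsky [10] eliminates the multipliers and proves convergence of the states by a variant of Opial's argument [11] that allows an additive scalar sequence. His elimination relies on a constant dual step size, so it does not cover the penalties of [1]. We borrow the use of augmented Lagrangian values from the first work and the additive scalar sequence from the second.

*Contributions:* We prove both theorems of [1] from one inequality, using two observations. First, the Lyapunov function is a squared distance between states in a *fixed* norm, plus a scalar that does not depend on the reference solution. That scalar absorbs the multipliers and all the time variation. Second, the Lyapunov function decreases by at least a fixed convex function of the state whose zeros are optimal solutions. Convexity of this function gives the rate, and its continuity identifies the limit. The Lyapunov function itself is not new (see Sec. IV); the contribution is the shorter argument.

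## II. ADMM with Time-varying Penalty Matrices

### A. Problem Formulation

The agents are the vertices of a connected undirected graph with edge set $E$. Let $\mathcal N_i$ consist of agent $i$ and its neighbors. Agent $i$ holds a state $x_i\in\mathbb R^D$. We stack the states into $x\in\mathbb R^{ND}$ and put $f(x)=\sum_i f_i(x_i)$. Let $A$ be the incidence matrix, so that the block of $Ax$ belonging to the edge $\{i,j\}$ with $i<j$ is $x_i-x_j$. Then (1) is equivalent to

$$
\min_x\ f(x)\quad\text{subject to}\quad Ax=0.\tag{2}
$$

We write $\|v\|_M^2=v^TMv$. For a multiplier $\lambda\in\mathbb R^{|E|D}$ and a penalty matrix $\rho$, the augmented Lagrangian is

$$
\mathcal L(x,\lambda,\rho)=f(x)+\lambda^TAx+\tfrac12\|Ax\|_\rho^2.\tag{3}
$$

### B. The Algorithm

---

**Algorithm I** (from [1])

**Initial setup:** Agent $i$ picks $x_i^0$ and $\gamma_i>0$, and sets $\lambda_{i,j}^{-1}=0$ for $j\in\mathcal N_i$.

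**Iteration $k=0,1,\dots$:**

1. The ends of each edge agree on a penalty $\rho_{i,j}^k=\rho_{j,i}^k>0$. Agent $i$ sets $\rho_{i,i}^k=1-\sum_{j\in\mathcal N_i\setminus\{i\}}\rho_{i,j}^k$.

2. For $j\in\mathcal N_i$, agent $i$ computes
$$
\lambda_{i,j}^k=\lambda_{i,j}^{k-1}+\rho_{i,j}^k(x_i^k-x_j^k).\tag{4}
$$

3. Agent $i$ takes $x_i^{k+1}$ to be the minimizer of
$$
f_i(x_i)+\frac{\gamma_i}{2}\|x_i-x_i^k\|^2+\sum_{j\in\mathcal N_i}\Big((\lambda_{i,j}^k)^Tx_i+\frac{\rho_{i,j}^k}{2}\|x_i-x_j^k\|^2\Big).\tag{5}
$$

---

Let $\lambda^k$ stack the vectors $\lambda_{i,j}^k$, and let $\rho^k=\operatorname{diag}\{\rho_{i,j}^kI_D\}$, both taken over the edges with $i<j$. Define

$$
Q=\operatorname{diag}\{1+\gamma_1,\dots,1+\gamma_N\}\otimes I_D,\qquad P_k=Q-A^T\rho^kA.
$$

The positive definite matrix $Q$ is written $Q_P+Q_C^k$ in [1]. In this notation the iteration reads

$$
x^{k+1}=\operatorname*{argmin}_x\ \varphi_k(x),\qquad \varphi_k(x)=\mathcal L(x,\lambda^k,\rho^k)+\tfrac12\|x-x^k\|_{P_k}^2,\tag{6}
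$$

$$
\lambda^{k+1}=\lambda^k+\rho^{k+1}Ax^{k+1}.\tag{7}
$$

To check (6), note that $\lambda_{i,j}^k=-\lambda_{j,i}^k$ and $\sum_{j\in\mathcal N_i}\rho_{i,j}^k=1$. Hence the sum of (5) over $i$ is $f$ plus a quadratic with Hessian $Q$ and with gradient $A^T(\lambda^k+\rho^kAx^k)$ at $x^k$. The same is true of $\varphi_k$, so the two functions differ by a constant.

### C. Convergence Analysis

**Assumption 1.** Every $f_i:\mathbb R^D\to\mathbb R$ is convex (and therefore continuous).

**Assumption 2.** The Lagrangian $f(x)+\lambda^TAx$ has a saddle point $(x^*,\lambda^*)$. Equivalently, $Ax^*=0$ and, with $f^*=f(x^*)$,

$$
f(x)+(\lambda^*)^TAx\ge f^*\quad\text{for all }x.\tag{8}
$$

Thus $z$ is an optimal solution of (2) exactly when $Az=0$ and $f(z)=f^*$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that some matrix $\bar\rho$ satisfies*

*Condition A: $\ 0\prec\rho^0\preceq\rho^k\preceq\rho^{k+1}\preceq\bar\rho$ for all $k\ge0$;*

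*Condition B: $\ Q\succeq A^T\bar\rho A$.*

*Then the sequence $x^k$ generated by Algorithm I converges to an optimal solution of (2).*

*Proof:* See Appendix A. ∎

**Theorem 2.** *Under the same hypotheses, let $\bar x^t=\frac1t\sum_{k=1}^tx^k$. For every $t\ge1$ and every $\lambda\in\mathbb R^{|E|D}$,*

$$
f(\bar x^t)-f^*+\lambda^TA\bar x^t+\tfrac12\|A\bar x^t\|_{\rho^0}^2\le\frac{C(\lambda)}{t},\tag{9}
$$

*where $C(\lambda)=\frac12\|x^0-x^*\|_Q^2+\frac12\|\lambda^0-\lambda\|_{(\rho^1)^{-1}}^2$.*

*Proof:* See Appendix B. ∎

**Remark 1.** These statements contain Theorems 1 and 2 of [1], which also require continuously differentiable $f_i$ and strict inequality in Condition B. The rate bound proved there is (9) for $\lambda=\lambda^*$, without the nonnegative quadratic term on the left and with an unspecified constant added to $C(\lambda^*)$.

**Remark 2.** The bound (9) also controls disagreement and cost separately. Let $K=\max_{\|u\|\le1}C(\lambda^*+u)$. Taking $\lambda=\lambda^*+u$, using (8) and maximizing over $\|u\|\le1$ gives $\|A\bar x^t\|\le K/t$. Then (8) and the choice $\lambda=0$ give

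$$
-\|\lambda^*\|K/t\ \le\ f(\bar x^t)-f^*\ \le\ C(0)/t.
$$

Neither theorem needs the multipliers to converge. Since the appendix of [1] asserts that they do, we record this as well.

**Corollary 1.** *Under the same hypotheses, $(x^k,\lambda^k)$ converges to a saddle point of the Lagrangian.*

*Proof:* See Appendix C. ∎

## III. Application to Privacy-Preserving Optimization

In the absence of quantization error, the encrypted protocol of [1] produces the iterates of Algorithm I with $\rho_{i,j}^k=b_{i\to j}^k\,b_{j\to i}^k$. Each secret factor $b_{i\to j}^k$ is positive, nondecreasing in $k$ and at most a public constant $\bar b$, and each $\gamma_i$ is at least $N\bar b^2$. Condition A therefore holds with $\bar\rho=\bar b^2I$. Condition B follows from

$$
\|Ax\|^2\le\sum_{i<j}\|x_i-x_j\|^2=N\|x\|^2-\Big\|\sum_ix_i\Big\|^2\le N\|x\|^2.
$$

So Theorems 1 and 2 apply to every realization of the secret factors. We do not revisit the treatment of quantization or the privacy analysis in [1].

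## IV. Comparison with Existing Proofs

### A. Comparison with the proof in [1]

The Lyapunov function in our Appendix is implicit in [1, Theorem 6], up to a shift in the index of one penalty matrix. There the objective values are discarded, and the decrease is used to show that $Ax^k$ and $x^{k+1}-x^k$ tend to zero. A variational inequality then links these residuals to optimality, and a second summation restores the objective values to obtain the rate. The passage from vanishing residuals to convergence of the whole sequence is not written out.

We keep the objective values and discard the term containing $x^{k+1}-x^k$. One inequality then serves both theorems, and convergence of the whole sequence takes a few lines.

### B. Comparison with the proximal point approach in [4]–[8]

Put $u^k=(x^k,\lambda^{k-1})$ and $T(x,\lambda)=(\partial f(x)+A^T\lambda,\,-Ax)$. Then (6) and (7) imply

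$$
M_k(u^k-u^{k+1})\in T(u^{k+1}),\qquad M_k=\begin{pmatrix}Q&A^T\\A&(\rho^k)^{-1}\end{pmatrix}.
$$

Up to the same index shift, our Lyapunov function is the squared $M_k$-distance from $u^k$ to a saddle point. The table compares our proof with this argument, specialized to Algorithm I and written out in full.

| Task | Proximal point approach | This paper |
|---|---|---|
| Reformulation | Subgradient inclusion in the joint space | The minimization (6) |
| Positivity | Uniform lower bound on $M_k$ by a Schur complement | $P_k\succeq0$, immediate from the hypotheses |
| Asymptotic regularity | Show $u^{k+1}-u^k\to0$ | Not needed |
| Optimality of a cluster point | Extract a joint cluster point, pass to the limit in the inclusion, and identify zeros of $T$ with saddle points | Continuity of one function of $x$ |
| Convergence of the whole sequence | Fejér argument for states and multipliers in changing metrics | Fejér argument for states in a fixed norm |

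Our proof never uses strictness in Condition B. The proximal point approach can also handle equality, through the theory of degenerate metrics [7]. We therefore regard the weaker hypotheses as a by-product and do not claim them as new.

## V. Conclusions

The convergence and the $O(1/t)$ rate of the ADMM in [1] follow from one inequality between function values. The time-varying penalties enter the Lyapunov function only through a scalar shared by all reference solutions, so the convergence argument can be carried out on the states alone, in a fixed norm.

## APPENDIX

### A. Proof of Theorem 1

We first prove a one-step inequality for an arbitrary multiplier $\lambda$, and then apply it with $\lambda=\lambda^*$.

Fix $\lambda$. For an optimal solution $z$ of (2), define

$$
g(x)=\mathcal L(x,\lambda,\rho^0)-f^*,\qquad V_k(z)=\|x^k-z\|_{P_k}^2+\|\lambda^k-\lambda\|_{(\rho^{k+1})^{-1}}^2.
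$$

The function $g$ is convex and continuous. Conditions A and B give $P_k\succeq0$, so $V_k(z)\ge0$. Since $Az=0$,

$$
V_k(z)=\|x^k-z\|_Q^2+c_k,\qquad c_k=\|\lambda^k-\lambda\|_{(\rho^{k+1})^{-1}}^2-\|Ax^k\|_{\rho^k}^2,\tag{10}
$$

and $c_k$ does not depend on $z$.

**Lemma 1.** *For every optimal $z$ and every $k\ge0$,*

$$
V_{k+1}(z)+2g(x^{k+1})\le V_k(z).\tag{11}
$$

*Proof:* Since $x^{k+1}$ minimizes $\varphi_k$ and $\varphi_k-\frac12\|\cdot\|_Q^2$ is convex, for $0<s<1$ we have

$$
0\le\frac{\varphi_k\big((1-s)x^{k+1}+sz\big)-\varphi_k(x^{k+1})}{s}\le\varphi_k(z)-\varphi_k(x^{k+1})-\frac{1-s}{2}\|x^{k+1}-z\|_Q^2.
$$

Letting $s\to0$ gives the standard three-point inequality (cf. [12]). Substitute the definition of $\varphi_k$, use $\mathcal L(z,\lambda^k,\rho^k)=f^*$, and drop the nonnegative term $\|x^{k+1}-x^k\|_{P_k}^2$. This leaves

$$
\|x^{k+1}-z\|_Q^2+2\big(\mathcal L(x^{k+1},\lambda^k,\rho^k)-f^*\big)\le\|x^k-z\|_{P_k}^2.\tag{12}
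$$

Next, $(\rho^{k+2})^{-1}\preceq(\rho^{k+1})^{-1}$ and (7) give

$$
\begin{aligned}
c_{k+1}&\le\|\lambda^k-\lambda+\rho^{k+1}Ax^{k+1}\|_{(\rho^{k+1})^{-1}}^2-\|Ax^{k+1}\|_{\rho^{k+1}}^2\\
&=\|\lambda^k-\lambda\|_{(\rho^{k+1})^{-1}}^2+2(\lambda^k-\lambda)^TAx^{k+1}.
\end{aligned}\tag{13}
$$

Adding (12) and (13), we obtain

$$
V_{k+1}(z)+2\big(\mathcal L(x^{k+1},\lambda,\rho^k)-f^*\big)\le V_k(z).
$$

This implies (11) because $\rho^k\succeq\rho^0$. ∎

Now take $\lambda=\lambda^*$. By (8), $g(x)\ge\frac12\|Ax\|_{\rho^0}^2\ge0$. Every zero of $g$ is therefore optimal, since $g(x)=0$ forces $Ax=0$ and then $f(x)=f^*$.

By Lemma 1, for every optimal $z$ the nonnegative sequence $V_k(z)$ is nonincreasing and so converges. Applying (11) with $z=x^*$ then shows that $g(x^k)\to0$, and hence $Ax^k\to0$. By (10),

$$
\|x^k-x^*\|_Q^2\le V_0(x^*)+\|Ax^k\|_{\bar\rho}^2,
$$

so $x^k$ is bounded, and by (10) so is $c_k$.

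Let $c=\liminf_kc_k$. Choose a subsequence along which $c_k\to c$ and $x^k$ tends to some point $z$. Continuity gives $g(z)=0$, so $z$ is optimal and $V_k(z)$ converges. Evaluating (10) along the subsequence shows that its limit is $c$. Consequently,

$$
\limsup_{k\to\infty}\|x^k-z\|_Q^2=\lim_{k\to\infty}V_k(z)-\liminf_{k\to\infty}c_k=0.
$$

As $Q\succ0$, this means $x^k\to z$. ∎

### B. Proof of Theorem 2

Let $\lambda$ be arbitrary, and sum (11) with $z=x^*$ over $k=0,\dots,t-1$. Using the convexity of $g$, then $V_t(x^*)\ge0$, and then $P_0\preceq Q$, we get

$$
t\,g(\bar x^t)\le\sum_{k=1}^tg(x^k)\le\tfrac12V_0(x^*)\le C(\lambda).
$$

This is (9). ∎

### C. Proof of Corollary 1

Let $z=\lim x^k$. With $\lambda=\lambda^*$ we have $\|\lambda^k-\lambda^*\|_{\bar\rho^{-1}}^2\le V_k(z)\le V_0(z)$, so some subsequence of $\lambda^k$ has a limit $\hat\lambda$. By (6), the vector

$$
-A^T(\lambda^k+\rho^kAx^{k+1})-P_k(x^{k+1}-x^k)
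$$

is a subgradient of $f$ at $x^{k+1}$. It tends to $-A^T\hat\lambda$ along the subsequence, because $\rho^k$ and $P_k$ are bounded. Passing to the limit in the subgradient inequality gives $f(x)+\hat\lambda^TAx\ge f^*$ for all $x$. Thus $(z,\hat\lambda)$ is a saddle point.

Now apply Lemma 1 with $\lambda=\hat\lambda$. Again $g\ge0$, so $V_k(z)$ is nonincreasing. It tends to zero along the subsequence, because $P_k\preceq Q$ and $(\rho^{k+1})^{-1}\preceq(\rho^0)^{-1}$. Hence $\|\lambda^k-\hat\lambda\|_{\bar\rho^{-1}}^2\le V_k(z)\to0$ along the whole sequence. ∎
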